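\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\mC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Nesterov acceleration in dimension one:\\
a stable counterexample and the stepsize exponent $4/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Nesterov's differential equation with friction $\alpha/t$ and its noisy discretization, the Stochastic Nesterov Accelerated Gradient algorithm (S-NAG). Barakat, Bianchi, Hachem and Schechtman state that both approach the critical set of a non-convex objective. We show that these two statements fail, and we locate the stepsize exponent at which the second one breaks down in dimension one. Our objectives are $\mC^\infty$ and coercive, with a bounded second derivative and finitely many critical points. The noise is additive, Gaussian and non-degenerate, and the stepsizes are $\gamma_0n^{-a}$. For every $\alpha>2$, including the classical value $\alpha=3$, we construct a unimodal objective for which the solutions issued from an open interval oscillate forever with a non-vanishing amplitude. If $4/5<a\leq1$, S-NAG does the same with positive probability, from every initial condition. If $1/2<a<4/5$, S-NAG converges almost surely to a critical point, for every one-dimensional objective in the class and every $\alpha>0$.
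\end{abstract}

\tableofcontents

\section{Introduction}

Let $F$ be a smooth coercive function, possibly non-convex, whose gradient is observed through a noise. Many algorithms that seek a critical point of $F$ use a momentum term, and can be read as noisy discretizations of a mechanical system with friction. When the friction has a positive limit, as for the heavy ball method, they can be analyzed by the ODE method of stochastic approximation. Nesterov's acceleration corresponds to the friction $\alpha/t$ \cite{SBC}. The limiting system is then conservative, and it has periodic and heteroclinic orbits.

Barakat, Bianchi, Hachem and Schechtman \cite{BBHS} state that convergence to the critical set holds in this case too. Their Th.~2.2 covers the differential equation, for every coercive $F$ with a locally Lipschitz gradient. Their Th.~3.3 covers the Stochastic Nesterov Accelerated Gradient algorithm (S-NAG) with decreasing stepsizes.

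In this work, we first show that both statements are false, already for a $\mC^\infty$ unimodal function of one variable with three critical points. For each $\alpha>2$, we build such a function on which the trajectory crosses a fixed well infinitely often. This happens for an open set of initial points. It also happens with positive probability for S-NAG with additive Gaussian noise and stepsizes $\gamma_n=\gamma_0n^{-a}$, when $4/5<a\leq1$.

Next, we prove that the exponent $4/5$ cannot be lowered. When $1/2<a<4/5$, non-degenerate additive Gaussian noise makes S-NAG converge almost surely on every coercive $\mC^\infty$ function of one variable with a bounded second derivative and finitely many critical points. In this class, it is the \emph{small} stepsizes that are unsafe.

The exponent has a simple heuristic. Crossing a well at time $t$ costs an energy of order $1/t$. Infinitely many crossings are affordable if they are separated by waits of length comparable to $t$. To wait that long on an almost flat part of the graph, the particle must reach it with a speed $O(1/t)$, so its energy must be accurate to $O(t^{-2})$. At time $t$, the stepsize is of order $\gamma=t^{-a/(1-a)}$, and the noise collected in one crossing changes the energy by about $\sqrt\gamma$. The two scales coincide when $a=4/5$.

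\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:ode} states the counterexample and its stability under perturbations. Section~\ref{sec:sto} states the two results on S-NAG. The proofs are in Sections~\ref{sec:pode} and~\ref{sec:psto}.

\medskip\noindent\textbf{Notations.}
We write $y_+=\max(y,0)$ and $\|G\|_{\mC^j}=\max_{i\leq j}\sup|G^{(i)}|$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\leq f\leq Cg$.

\section{Ordinary Differential Equation}\label{sec:ode}

\subsection{A counterexample}

Given $\alpha>0$, consider
\begin{equation}\tag{ODE-N}\label{ode}
\ddot x(t)+\frac\alpha t\,\dot x(t)+F'(x(t))=0,\qquad x(0)=x_0,\quad\dot x(0)=0 .
\end{equation}

\begin{assumption}\label{hyp:F}
The function $F:\RR\to\RR$ is $\mC^\infty$ and coercive, $F''$ is bounded, and $F'$ has finitely many zeros.
\end{assumption}

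Under this assumption, \eqref{ode} has a unique global solution, which is bounded \cite[Props.~2.1--2.2]{CEG}.

\begin{theorem}\label{th:ode}
Let $\alpha>2$. There exists a function $F=F_\alpha$ satisfying Assumption~\ref{hyp:F}, with critical points $-1,0,1$ and with $xF'(x)>0$ elsewhere, such that for all $x_0$ in a nonempty open interval the solution of \eqref{ode} satisfies
\begin{equation}\label{osc}
\liminf_{t\to\infty}x(t)=-1,\qquad\limsup_{t\to\infty}x(t)=1 .
\end{equation}
\end{theorem}

Every point of $[-1,1]$ is then a limit point of $x(t)$. In particular, $F'(x(t))$ does not tend to zero and $F(x(t))$ has no limit.

\begin{remark}\label{rem:gap}
Th.~\ref{th:ode} contradicts \cite[Th.~2.2]{BBHS}. The proof in \cite[Sec.~5.2]{BBHS} uses a change of time $t\mapsto\kappa\sqrt t$, which maps the solutions of \eqref{ode} to those of another non-autonomous equation. It then applies the same change to the time elapsed since a large instant $t_k$, in order to identify two semiflows. This step is not valid, because $t\mapsto\kappa\sqrt t$ does not commute with translations.
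\end{remark}

\subsection{Stability of the counterexample}

The following perturbations allow a small force whose integral enjoys cancellations, as is the case for a noise.

\begin{definition}\label{def:path}
Let $\eps,K>0$ and $\alpha>1$. A function $x$ with a locally Lipschitz derivative on an interval of $[1,\infty)$ is an \emph{$(\eps,K)$-path} for a potential $\Phi$ if there exist a continuous function $d$ and a locally Lipschitz function $N$ such that, almost everywhere,
\[
\ddot x+\frac\alpha t\dot x+\Phi'(x+d)=\dot N,\qquad
|d|+|\dot N|\leq Kt^{-2-\eps},\qquad|N|\leq Kt^{-3/2-\eps}.
\]
It is \emph{parked} in an interval $I$ at time $t$ if $I$ contains both $x(t)$ and $z(t)=x(t)+t\dot x(t)/(\alpha-1)$.
\end{definition}

The point $z(t)$ is where friction alone would bring the particle to rest.

\begin{theorem}\label{th:stable}
Let $\alpha>2$. The function $F_\alpha$ can be chosen together with times $T_k\uparrow\infty$ and compact intervals $I_k\subset(1,2)$ of positive length so that the following holds. For every $\eps>0$ and every large enough $k$, each $(\eps,1)$-path for $F_\alpha$ on $[T_k,\infty)$ that is parked in $I_k$ at time $T_k$ satisfies \eqref{osc}.
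\end{theorem}

\subsection{Related works}

The closest work is that of Cabot, Engler and Gadat \cite{CEG}. For finitely many critical points with distinct values, they prove that a Ces\`aro average of the trajectory converges. In dimension one, they prove convergence of the trajectory under generic conditions on the critical points. Our function has two degenerate critical points at the same level. Haraux and Jendoubi \cite{HJ} obtain convergence to the critical set when all the critical points are global minimizers.

For convex functions having a minimizer, the trajectory converges when $\alpha>3$ \cite{ACPR} and when $\alpha=3$ \cite{JR}. For $\alpha<3$, Morteza \cite{Mor} constructs a smooth convex function on $\RR^2$ with a trajectory that accumulates on a segment of minimizers. That trajectory does approach the critical set. Our construction shares its general scheme with \cite{Mor}: one starts from a potential with a flat part, and adds smaller and smaller perturbations that act on longer and longer time scales. The new difficulty here is to cross a well and then stop at a prescribed place, uniformly over a set of perturbed trajectories. To do so, we prescribe a travel time as a function of the energy, using the classical idea of Abel's mechanical problem \cite[\S12]{LL}.

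\section{Stochastic Algorithm}\label{sec:sto}

Let $\tau_n=\gamma_1+\dots+\gamma_n$. Starting from a deterministic point $(m_1,x_1)\in\RR^2$, S-NAG \cite[Algorithm~2]{BBHS} with an additive noise reads
\begin{equation}\label{snag}
\begin{cases}
m_{n+1}=(1-\alpha\gamma_{n+1}/\tau_n)\,m_n+\gamma_{n+1}\,(F'(x_n)+\xi_{n+1})\\
x_{n+1}=x_n-\gamma_{n+1}m_{n+1}\,.
\end{cases}
\end{equation}

\begin{assumption}\label{hyp:noise}
The following conditions hold.
\begin{enumerate}[i)]
\item $\gamma_n=\gamma_0n^{-a}$, with $\gamma_0>0$ and $a\in(1/2,1]$.
\item The variables $\xi_n$ are i.i.d.\ with law $\mathcal N(0,\sigma^2)$, where $\sigma>0$.
\end{enumerate}
\end{assumption}

\subsection{Small stepsizes}

\begin{theorem}\label{th:small}
Let $\alpha>2$, let $F=F_\alpha$ be the function of Th.~\ref{th:stable}, and let Assumption~\ref{hyp:noise} hold with $a>4/5$. For every initial condition, the iterates \eqref{snag} are almost surely bounded, and
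\[
\PP\bigl(\text{the set of limit points of $(x_n)$ is }[-1,1]\bigr)>0 .
\]
\end{theorem}

\begin{remark}
The function $F_\alpha$ does not depend on $a$, $\gamma_0$ or $\sigma$. After adding a constant to $F$, the loss $f(x,\xi)=F(x)+\xi x$ satisfies the hypotheses of \cite[Th.~3.3]{BBHS}, whose proof reuses the step described in Remark~\ref{rem:gap}. Adding a quadratic function of the other coordinates gives counterexamples in every dimension. The results of \cite{BBHS} on algorithms with a positive limiting friction are not affected.
\end{remark}

\subsection{Large stepsizes}

\begin{theorem}\label{th:large}
Let $\alpha>0$, and let Assumptions~\ref{hyp:F} and~\ref{hyp:noise} hold with $a<4/5$. For every initial condition, almost surely, $m_n\to0$ and $x_n$ converges to a critical point of $F$.
\end{theorem}

\begin{remark}
The critical points may be degenerate to infinite order. We do not treat the endpoint $a=4/5$, the range $a>4/5$ when $\alpha\leq2$, or the analogue of Th.~\ref{th:large} in higher dimension.
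\end{remark}

\subsection{Related works}

Almost sure stationarity in the non-convex case is known for the heavy ball and Nesterov methods with a fixed momentum parameter, see \cite{LY,Jin}. There the friction does not vanish. Gadat, Panloup and Saadane \cite{GPS} study a heavy ball method with polynomial memory. It discretizes \eqref{ode} after a change of time, and is a different recursion from \eqref{snag}. We are not aware of an earlier counterexample for \eqref{snag} with square summable stepsizes, nor of an earlier appearance of the threshold $4/5$ in this problem. The proof of Th.~\ref{th:large} uses the one-dimensional case of Yomdin's quantitative Sard theorem \cite{Yom}, whose short proof is recalled below.

\section{Proofs for Section~\ref{sec:ode}}\label{sec:pode}

\subsection{Preliminaries}

Fix $\alpha>2$. Let $F_0$ be an even $\mC^\infty$ function with $F_0=0$ on $[1,2]$, $F_0'>0$ on $(0,1)\cup(2,\infty)$, and $F_0(x)=x^2$ for $x\geq3$. Set $u_0=\sqrt{-2F_0}$ on $[-2,2]$, and
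\[
B(x)=\int_x^1u_0,\qquad R=B(0),\qquad S=2R,\qquad J_0=\int_0^1\frac B{u_0}\,.
\]
Note that $B\leq u_0$ on $[0,1]$. For $k\geq0$, put $r_k=1+2^{-k}$ and $\eps_k=\min(\alpha-2,1)/(k+4)$. Choose numbers $b_k$ and compact intervals $I_k$ with
\[
r_{k+1}<b_k<\min I_k<\max I_k<r_k .
\]
The following proposition produces one round trip through the well.

\begin{proposition}\label{prop:trip}
For each $k\geq0$ there is $\underline T_k\geq1$ with the following property. Given $T_k\geq\underline T_k$ and $\eta>0$, there exist $T_{k+1}\geq T_k+1/\eta$ and $G\in\mC^{k+2}(\RR)$ such that:
\begin{enumerate}[i)]
\item $G(0)=0$, $xG'(x)\geq0$, $\operatorname{supp}G'\subset\{r_{k+1}<|x|<r_k\}$, and $\|G\|_{\mC^{k+2}}\leq\eta$.
\item If $\Phi=F_0+G$ on $[-r_k,r_k]$, then every $(\eps_k,2)$-path for $\Phi$ on $[T_k,T_{k+1}]$ that is parked in $I_k$ at time $T_k$ stays in $[-r_k,r_k]$, visits $-1$, and is parked in $I_{k+1}$ at time $T_{k+1}$.
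\end{enumerate}
\end{proposition}

Its proof requires the energy balance of a passage to within $o(T^{-2})$. In the next lemma, $T\to\infty$ and all the data may depend on $T$. Let $x$ solve
\begin{equation}\label{pert}
\ddot x+\frac\alpha t\dot x+\Phi'(x)=e(t),\qquad e=O(T^{-2-\eps}),
\end{equation}
and write $v=|\dot x|$ and $H=v^2/2+\Phi(x)$. Suppose that $x(t_p)=p$ and $H(t_p)=E$, where $0<|p|\leq2$. Parametrize the segment from $p$ to $0$ by the distance $s$ from $p$, and set
\[
u=\sqrt{2(E-\Phi)},\quad A(s)=\int_0^su,\quad
\theta=\int_0^{|p|}\frac{ds}u,\quad J=\int_0^{|p|}\frac Au\,ds,\quad
\Lambda=\sup_{s>0}\frac s{u(s)^2}\,.
\]

\begin{lemma}\label{lem:passage}
Assume that $u$ is non-decreasing, that $\theta=o(T)$ and that $\Lambda=O(T^2)$. Assume also one of the following conditions:
\begin{enumerate}[i)]
\item $t_p\sim T$ and $p\,\dot x(t_p)\leq0$. In this case, set $\varsigma=1$.
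\item The solution left $0$ at a time $\sim T$, and did not stop between that time and $t_p$. In this case, set $\varsigma=-1$.
\end{enumerate}
In the first case, the solution reaches $0$ without stopping. In both cases, $v/u\to1$ uniformly along the passage, and the time $t_0$ and energy $h$ at the origin satisfy
\begin{align}
h+\varsigma\,\frac{\alpha A(|p|)}{t_0}&=E+\frac{\alpha(\alpha-1)J}{T^2}+o(T^{-2}),\label{energy}\\
|t_0-t_p|&=\theta+\varsigma\,\frac\alpha{t_p}\int_0^{|p|}\frac A{u^3}\,ds
+O\bigl(\theta^3T^{-2}+\theta\Lambda T^{-2-\eps}\bigr).\label{time}
\end{align}
\end{lemma}

\begin{proof}
If $u(0)=0$, then $|\Phi'(p)|\geq1/(2\Lambda)>|e|$, so the solution leaves $p$ towards $0$. We may therefore use $s$ as the variable, with $t'=\varsigma/v$ and $H'=-\varsigma\alpha v/t+O(|e|)$. Since $u$ is non-decreasing, $s\leq\theta u$ and $A\leq su\leq\theta u^2$.

For small $s>0$ we have $u/2\leq v\leq2u$. This is clear if $u(0)>0$. Otherwise $v\to0$ as $s\to0$, so that $|H-E|=O(sT^{-2-\eps})=o(u^2)$ for small $s$. As long as $u/2\leq v\leq2u$,
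\[
|v^2-u^2|=2|H-E|\leq C(A/T+sT^{-2-\eps})\leq C(\theta/T+\Lambda T^{-2-\eps})\,u^2=o(u^2).
\]
By continuation, $v/u\to1$ on the whole segment, and $t\sim T$ there.

Let $K=H-E+\varsigma\alpha A/t$. Since $u-v=2(\varsigma\alpha A/t-K)/(u+v)$, we have
\begin{equation}\label{K}
K'=\frac{2\alpha^2A}{t^2(u+v)}-\frac{\alpha A}{t^2v}-\frac{2\varsigma\alpha K}{t(u+v)}+O(T^{-2-\eps}).
\end{equation}
As $K(0)=0$ and $\theta=o(T)$, Gronwall's lemma gives
\[
K(s)=\frac{\alpha(\alpha-1)+o(1)}{T^2}\int_0^s\frac Au+O(sT^{-2-\eps}).
\]
This proves \eqref{energy}. It also gives $K/u^2=O(\theta^2T^{-2}+\Lambda T^{-2-\eps})$, because $\int_0^sA/u\leq s^2\leq\theta^2u^2$. We now use $v^2=u^2+2K-2\varsigma\alpha A/t$ and $1/t=1/t_p+O(\theta/T^2)$ to obtain
\[
\frac uv=1+\varsigma\,\frac{\alpha A}{t_pu^2}+O\bigl(\theta^2T^{-2}+\Lambda T^{-2-\eps}\bigr).
\]
Integrating against $ds/u$ yields \eqref{time}.
\end{proof}

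\subsection{Proof of Prop.~\ref{prop:trip}}

Write $\eps=\eps_k$, $b=b_k$, $I=I_k$ and $y=x-b$. Set $\beta=\eps/10$ and $q=1+2/\beta$. Then $q>k+2$, $2\beta(k+2)<1$ and $2\eps+2\beta<\alpha-2$.

We take $G=G_1+G_2+G_3$. The slope $G_1$ synchronizes the paths. The drop $G_3$ sends them into the well at a time close to a large $T$. Their arrival times still differ by almost $T^{1/2}$, so their energy losses differ by almost $T^{-3/2}$, which is too much for parking. The wall $G_2$, placed on the other side of the well, reverses their order of arrival. The second crossing then cancels the differences created by the first.

\medskip\noindent\textbf{(a) Synchronization.}
Fix $\rho>0$ such that the closed $4\rho$-neighborhood of $I$ lies in $(b,r_k)$. Let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ to the left of $\max I+3\rho$ and to $0$ to the right of $\max I+4\rho$. Take $\underline T_k$ so large that the bounds of Def.~\ref{def:path} imply $|d|\leq\rho$ and $\int t|\dot N|\,dt\leq\rho/2$ after time $\underline T_k$. For a large $\lambda$, define
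\[
G_1(0)=0,\qquad G_1'(x)=\beta(\alpha-1-\beta)\,\lambda^{-2}\,y_+^q\,\chi(x).
\]
In this step the potential is $\Phi=F_0+G_1$. Every path satisfies
\begin{equation}\label{z}
t\dot x=(\alpha-1)(z-x),\qquad(\alpha-1)\dot z=t\bigl(\dot N-\Phi'(x+d)\bigr).
\end{equation}
Thus $x$ always moves towards $z$. For a small $\delta>0$ independent of $\lambda$, both points stay within $\rho$ of $I$ until time $\delta\lambda$. Integrating the equation for $t^\alpha\dot x$ gives, on this time interval,
\[
|t\dot x|\leq C\bigl((T_k/t)^{\alpha-1}+t^{-\eps}+(t/\lambda)^2\bigr).
\]
For large $\lambda$, we therefore have $|t\dot x|\leq C\delta^2$ at $t=\delta\lambda$.

From that time on, use the Emden--Fowler variable $Y=(t/\lambda)^\beta y$, and let a prime denote the derivative in $\log(t/\lambda)$. When $d=N=0$ and $\chi=1$, the equation becomes
\begin{equation}\label{EF}
Y''+(\alpha-1-2\beta)Y'+\beta(\alpha-1-\beta)(Y_+^q-Y)=0 .
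\end{equation}
Its energy $\frac12Y'^2+\beta(\alpha-1-\beta)\bigl(\frac{Y_+^{q+1}}{q+1}-\frac{Y^2}2\bigr)$ is a strict Lyapunov function. At $t=\delta\lambda$, it equals $-\frac12Y^2\bigl(\beta(\alpha-1-2\beta)+O(\delta^2)\bigr)$, which is negative. So $(Y,Y')$ starts in a compact set, independent of $\lambda$, on which $Y>0$ and the energy is negative. The solutions of \eqref{EF} issued from this set converge uniformly to $(1,0)$. Along them, the decrease of $H$ gives $y^{q+1}\leq y(\delta\lambda)^{q+1}+O(\delta^2)$, so $x\leq\max I+3\rho/2$ if $\delta$ is small.

The characteristic polynomial at $(1,0)$ is $X^2+(\alpha-1-2\beta)X+2(\alpha-1-\beta)$. The real parts of its roots are at most $-\min\bigl(\frac{\alpha-1-2\beta}2,2\bigr)$, which is less than $-\frac12-\eps$.

For a general path, put $n=t(t/\lambda)^\beta N$. The right-hand side of \eqref{EF} becomes $n'-(1+\beta)n$, and $Y_+^q$ becomes $(Y+(t/\lambda)^\beta d)_+^q$. Hence $(Y,Y'-n)$ solves the first-order form of \eqref{EF} up to an error $O(t^{-1/2-\eps}(t/\lambda)^\beta)$, which is uniformly small when $\lambda$ is large. By Gronwall's lemma, the path follows an unperturbed solution into a small neighborhood of $(1,0)$, and $x+d$ stays in the region where $\chi=1$. By exponential stability, it remains in this neighborhood and converges at the rate of the error.

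We fix such a $\lambda$, large enough that $\|G_1\|_{\mC^{k+2}}\leq\eta/2$. Uniformly over the paths, we have $y(t)\asymp t^{-\beta}$ and
\begin{equation}\label{slow}
y(t)=\Bigl(\frac t\lambda\Bigr)^{-\beta}\bigl(1+O(t^{-\frac12-\eps+\beta})\bigr),\qquad
\dot y(t)=-\frac\beta t\Bigl(\frac t\lambda\Bigr)^{-\beta}\bigl(1+O(t^{-\frac12-\eps+\beta})\bigr).
\end{equation}
In the rest of the proof $T\to\infty$, we set $\ell=T^{-\beta}$, and all estimates are uniform over the paths.

\medskip\noindent\textbf{(b) Construction of the wall.}
Define the Abel transform $\mathcal Ig(s)=\int_0^sg(r)\,(2(s-r))^{-1/2}dr$. For $g_0(r)=r^{-1/2}(1-r/4)$, it is affine:
\[
\mathcal Ig_0(s)=\frac\pi{\sqrt2}\Bigl(1-\frac s8\Bigr).
\]
The functions $(1-r)^{-5/2}$ and $(1-r)^{-7/2}$ are linearly independent on $(1/4,1/2)$. So there are smooth functions $\chi_2,\chi_3$, supported in this interval, with $(\mathcal I\chi_i)^{(j)}(1)=\mathbf 1_{i=j}$ for $i,j\in\{2,3\}$. For a small $w=(w_2,w_3)$, let $g_w=g_0+w_2\chi_2+w_3\chi_3$, and let $U_w$ be the inverse of the map $r\mapsto\int_0^rg_w$ on $[0,3]$. The function $U_w$ is smooth, with derivatives bounded uniformly in $w$. Near $0$, it is the square of the inverse of $r\mapsto2r-r^3/6$.

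Let $\psi$ and $\omega$ be smooth non-decreasing functions. We take $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$, and we take $\omega(r)=r$ for $r\leq2$ and $\omega$ constant on $[5/2,\infty)$. Set $L=\alpha S/T$ and $\mu=\nu(\ell/T^2)^{2/3}$, where $\nu$ ranges in a compact subinterval of $(0,\infty)$. With $X=-b-x$, define
\[
G_2(x)=L\,\psi(1+X/\ell^2)+\mu\,\psi(X/\ell^2)\,\omega\bigl(U_w(X/\ell)\bigr).
\]
The second term is zero for $X\leq0$, and is extended by a constant for large $X$. We have $\|G_2\|_{\mC^{k+2}}=O(T^{-1}\ell^{-2(k+2)})=o(1)$.

For $E=L+\mu s$ with $s\in[3/4,3/2]$, let $p<0$ be the point where $F_0+G_2=E$. Denote by $\theta(E)$ and $\mathsf A(E)$ the corresponding values of $\theta$ and $A(|p|)$. Then $\mathsf A'=\theta$, $\mathsf A=R+O(T^{-1/2})$, and
\[
\theta(L+\mu s)=\ell\mu^{-1/2}\bigl(\mathcal Ig_w(s)+\mathcal R(s)\bigr).
\]
Here $\mathcal R$ is the contribution of the region $X\leq\ell^2$, minus the contribution of $r\leq U_0(\ell)$ to $\mathcal Ig_0$. It does not depend on $w$. We have $E-F_0-G_2\geq\mu/2$ for $|X|\leq\ell^2$, and $E-F_0-G_2\geq L$ between that zone and the origin. Hence $\|\mathcal R\|_{\mC^4}=O(\ell+\sqrt{\mu T}/\ell)=o(1)$.

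Choose $w_j=-\mathcal R^{(j)}(1)$. Then $\theta''$ and $\theta'''$ vanish at $\bar E=L+\mu$. Writing $\bar\theta=\theta(\bar E)$ and $\bar A=\mathsf A(\bar E)$, we get
\[
\bar\theta\asymp(\ell T)^{2/3},\qquad\theta'(\bar E)\sim-\frac\pi{8\sqrt2}\,\nu^{-3/2}\,T^2,
\]
and, for $|\zeta|\leq\mu/4$,
\begin{equation}\label{taylor}
\theta(\bar E+\zeta)=\bar\theta+\theta'(\bar E)\zeta+O(\ell^{-2}T^6\zeta^4),\qquad
\mathsf A(\bar E+\zeta)=\bar A+\bar\theta\zeta+O(T^2\zeta^2).
\end{equation}
Let $1+D$ be the midpoint of $I_{k+1}$. Set $k_\star=(\alpha-1)^2D^2/2$ and $c_\star=k_\star-\alpha(\alpha-1)(b-1)^2/2$. Define the two target crossing times by
\begin{equation}\label{t2}
\bar E-\frac{\alpha(\bar A+R)}{\bar t_2}=\frac{c_\star}{T^2},\qquad\bar t_1=\bar t_2-2\bar\theta .
\end{equation}
Both are equivalent to $T$, and all these quantities are continuous in $\nu$. If the range of $\nu$ is wide enough, the intermediate value theorem provides $\nu$ such that
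\begin{equation}\label{slope}
2\alpha S\,\theta'(\bar E)=-(\bar t_1^{\,2}+\bar t_2^{\,2}).
\end{equation}
This fixes $G_2$.

\medskip\noindent\textbf{(c) Construction of the drop.}
For $t_e\in[T/2,2T]$, let $y_e=(t_e/\lambda)^{-\beta}$, which is of order $\ell$. Define
\[
G_3(x)=L_+\,\psi\bigl(2+(y-y_e)/\ell^2\bigr),\qquad A_+=\int_0^{b+y_e}\sqrt{2(L_+-F_0-G_3)}\,.
\]
For $L_+\in[L,3L]$, we have $A_+=R+O(T^{-1/2})$ and $\partial A_+/\partial L_+=O(T^{1/2})$. By the contraction principle, there is a unique $L_+$ in this interval, continuous in $t_e$, such that
\begin{equation}\label{Lplus}
L_+-\bar E=\alpha(A_++\bar A)/\bar t_1 .
\end{equation}
Again $\|G_3\|_{\mC^{k+2}}=o(1)$, so item i) of the proposition holds for large $T$.

From now on $\Phi=F_0+G$. The function $G_2+G_3$ is constant for $y\geq y_e-\ell^2$, and $x+d$ remains in that region while $y\geq y_e$. So \eqref{slow} holds until the path reaches $p=b+y_e$. Afterwards, the path solves \eqref{pert} with $e=\dot N+\Phi'(x)-\Phi'(x+d)$. For the passage from $p$ to $0$, we have
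\begin{equation}\label{ulow}
u\geq c\ell/T\ \text{ for all }s,\qquad u\geq cT^{-1/2}\ \text{ for }s\geq2\ell^2 .
\end{equation}
Thus $\theta=O(\ell T)$ and $\Lambda=O(T^2)$, and Lem.~\ref{lem:passage} applies with $t_e$ in place of $T$.

Call \emph{nominal} the unperturbed solution with $y(t_e)=y_e$ and $\dot y(t_e)=-\beta y_e/t_e$. It reaches $0$ at a time $t_e+O(\ell T)$, which depends continuously on $t_e$. We choose $t_e$ so that this time is $\bar t_1$. Then $t_e\sim T$, and $G$ is completely defined.

\medskip\noindent\textbf{(d) The first arrival at the origin.}
Compare the speed and time $(v,t)$ of a path with those $(\hat v,\hat t)$ of the nominal solution, as functions of $s$. By \eqref{slow}, at $s=0$ we have $t-\hat t=O(T^{1/2-\eps+\beta})$ and $v-\hat v=O(T^{-3/2-\eps})$. Moreover,
\[
(v-\hat v)'=-\frac{\Phi'}{v\hat v}\,(v-\hat v)+\frac{\alpha(t-\hat t)}{t\hat t}-\frac ev,\qquad
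(t-\hat t)'=-\frac{v-\hat v}{v\hat v}\,.
\]
Over any part of the passage, $\int(e/v)\,ds=\int e\,dt=O(T^{-3/2-\eps})$. For the term $\dot N$, this is the bound on $N$. For the term containing $d$, note that $\Phi''=O(T^{-1}\ell^{-4})$ near the zone $s\leq2\ell^2$, which is crossed in time $O(T)$, while the rest of the passage lasts $O(T^{1/2})$.

Since $\Phi'\geq0$, the integrating factor of the first equation is monotone and at most $1$. Setting $\Delta=\sup|t-\hat t|$, an integration by parts gives $|v-\hat v|\leq C(T^{-3/2-\eps}+s\Delta/T^2)$. By \eqref{ulow}, $\int u^{-2}ds=O(T^2)$ and $\int su^{-2}ds=o(T^2)$. The second equation then gives $\Delta\leq CT^{1/2-\eps+\beta}+o(\Delta)$. Therefore the arrival time $t_1$ satisfies
\begin{equation}\label{delta1}
\delta_1:=t_1-\bar t_1=O(T^{1/2-\eps/2}).
\end{equation}

We also need the limit of $J$, whose integrand is at most $2$. For $1<|x|<b$, the integrand tends to $b-|x|$, because $u$ is constant there and smaller on the preceding zone of length $O(\ell)$. For $|x|<1$, it tends to $B(|x|)/u_0(x)$. Hence $J\to J_b:=J_0+(b-1)^2/2$. The same argument applies to the passages between the origin and the wall.

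Finally, the energy at $p$ is $L_++O(\ell^2/T^2)$, so $A(|p|)=A_++O(\ell/T)$. By \eqref{energy}, the energy $h_1$ at time $t_1$ satisfies
\begin{equation}\label{h1}
h_1+\alpha A_+/t_1=L_++\alpha(\alpha-1)J_b/T^2+o(T^{-2}).
\end{equation}

\medskip\noindent\textbf{(e) The reflection.}
By \eqref{Lplus}, \eqref{delta1} and \eqref{h1}, $h_1=\bar E+\alpha R/t_1+O(T^{-3/2})$. While the path moves to the left, $H\leq C/T$, so $v\leq u_0+CT^{-1/2}$. Bounding the energy loss, we get $H\geq\bar E-CT^{-3/2}$. Therefore $v\geq\max(u_0,cT^{-1/2})$ on $[-1,0]$, this interval is crossed in time $O(T^{1/2})$, and the loss on it is $\alpha R/t_1+O(T^{-3/2})$.

Beyond $-1$, we thus have $H=\bar E+O(T^{-3/2})=\bar E+o(\mu)$. The speed is at least $c\sqrt\mu$ while $\Phi\leq L+\mu/2$. Above this level, the restoring force is at least $c\mu/\ell$, which dominates $e$. So the path stops at a time $\sim T$, at a level $E=\bar E+\zeta$ with $\zeta=o(\mu)$.

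For this turning point, $\theta\asymp(\ell T)^{2/3}$ and $\Lambda=O(\ell/\mu)$. Apply Lem.~\ref{lem:passage} to the two passages that meet there. Let $t_2$ and $h_2$ be the time and the energy at the return to $0$. Combining \eqref{energy} with \eqref{h1}, we get
\begin{align}
L_+-E&=\alpha(A_++\mathsf A(E))/t_1+o(T^{-2}),\label{in}\\
h_2+\alpha\mathsf A(E)/t_2&=E+\alpha(\alpha-1)J_b/T^2+o(T^{-2}).\label{out}
\end{align}
When the two instances of \eqref{time} are added, the terms in $\varsigma$ cancel, and the remainder is $O(\ell^2+\ell T^{-\eps})$. Hence
\begin{equation}\label{round}
t_2-t_1=2\theta(E)+o(1).
\end{equation}

Subtract \eqref{Lplus} from \eqref{in}. Since $\mathsf A$ is increasing, \eqref{delta1} first gives $\zeta=O(T^{-3/2-\eps/2})$. Using \eqref{taylor} and $A_++\bar A=S+O(T^{-1/2})$, we then obtain
\[
\alpha S\,\delta_1=(\bar t_1^{\,2}+\alpha\bar\theta\,\bar t_1)\,\zeta+o(1).
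\]
The first remainder in \eqref{taylor} is $O(T^{2\beta-2\eps})=o(1)$. By \eqref{round} and \eqref{slope}, the delay $\delta_2=t_2-\bar t_2$ satisfies
\[
\alpha S\,\delta_2=\alpha S\bigl(\delta_1+2\theta'(\bar E)\zeta\bigr)+o(1)=(\alpha\bar\theta\,\bar t_1-\bar t_2^{\,2})\,\zeta+o(1).
\]
Expanding around \eqref{t2} in the same way, we find
\[
E-\frac{\alpha(\mathsf A(E)+R)}{t_2}-\frac{c_\star}{T^2}
=\zeta-\frac{\alpha\bar\theta\zeta}{\bar t_2}+\frac{\alpha S\delta_2}{\bar t_2^{\,2}}+o(T^{-2})
=-\frac{2\alpha\bar\theta^2\zeta}{\bar t_2^{\,2}}+o(T^{-2})=o(T^{-2}).
\]
This is the announced cancellation. With \eqref{out}, it gives
\begin{equation}\label{h2}
h_2-\alpha R/t_2=\bigl(k_\star+\alpha(\alpha-1)J_0+o(1)\bigr)/T^2 .
\end{equation}

\medskip\noindent\textbf{(f) Parking.}
For $x\in[0,1]$, let $K=H-\alpha B(x)/t$. Identity \eqref{K} holds with $s=1-x$, $u=u_0$, $A=B$ and $\varsigma=-1$. The initial value of $K$ is given by \eqref{h2}. As long as
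\[
k_\star/2\leq T^2K\leq k_\star+\alpha(\alpha-1)J_0+1,
\]
we have $v^2\geq u_0^2+k_\star/T^2$. By dominated convergence, $\int dx/v=o(T)$, so $t\sim T$ and the third term of \eqref{K} contributes $o(T^{-2})$. Also, $B/v\leq1$ and $v\to u_0$. Dominated convergence now gives, uniformly,
\[
T^2K(x)=k_\star+\alpha(\alpha-1)\int_x^1\frac B{u_0}+o(1).
\]
By continuation, the path reaches $x=1$ at a time $\sim T$ with $T^2H\to k_\star$, that is, with $z=1+D+o(1)$.

On $[1,r_{k+1}]$ we have $\Phi'=0$. By \eqref{z}, $z$ subsequently changes by $O(T^{-\eps})$, and $x$ relaxes towards $z$ at the rate $(T/t)^{\alpha-1}$. The path is therefore parked in $I_{k+1}$ at time $T_{k+1}=CT$, for a large constant $C$. Taking $T$ large completes the proof.\qed

\subsection{Proof of Ths.~\ref{th:ode} and~\ref{th:stable}}

Let $T_0=\underline T_0$, and let $\eta_\star\in(0,1)$ satisfy $4\eta_\star T_0^2\leq|I_0|/3$. Given $T_k$, apply Prop.~\ref{prop:trip} with
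\[
\eta_k=2^{-k}\min\bigl(\eta_\star,\ T_k^{-4}/8,\ 1/\underline T_{k+1}\bigr).
\]
This yields $T_{k+1}\geq\underline T_{k+1}$ and a function that we call $\Gamma_k$. By mollifying $\Gamma_k$ and adding a small smooth function, we obtain $\tilde\Gamma_k\in\mC^\infty$ with
\[
\|\tilde\Gamma_k-\Gamma_k\|_{\mC^{k+2}}\leq\min(\eta_k,T_{k+1}^{-4}/2),
\]
such that $\tilde\Gamma_k=0$ for $|x|\leq r_{k+1}$, $x\tilde\Gamma_k'>0$ for $r_{k+1}<|x|<3$, and $\tilde\Gamma_k'=0$ for $|x|\geq3$. The series $\sum_k\tilde\Gamma_k$ converges in every $\mC^j$ norm. The function $F_\alpha=F_0+\sum_k\tilde\Gamma_k$ satisfies Assumption~\ref{hyp:F}, and its derivative has the required sign.

The potential $\Phi_k=F_0+\sum_{j<k}\tilde\Gamma_j+\Gamma_k$ equals $F_0+\Gamma_k$ on $[-r_k,r_k]$, and $|F_\alpha'-\Phi_k'|\leq T_{k+1}^{-4}$. On $[T_k,T_{k+1}]$, this difference can be absorbed in $\dot N$. So, when $\eps_k\leq\eps$, an $(\eps,1)$-path for $F_\alpha$ is an $(\eps_k,2)$-path for $\Phi_k$ on this time interval. Since $r_k\to1$, Th.~\ref{th:stable} follows from Prop.~\ref{prop:trip} by induction.

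Finally, $|F_\alpha'|\leq4\eta_\star$ on $[1,2]$. By \eqref{z}, a solution of \eqref{ode} issued from the middle third of $I_0$ is parked in $I_0$ at time $T_0$. The induction can then be started at $k=0$, which proves Th.~\ref{th:ode}.\qed

\section{Proofs for Section~\ref{sec:sto}}\label{sec:psto}

The notations of this section are independent of those of Section~\ref{sec:pode}.

\subsection{Preliminaries}

We may assume that $F\geq0$, so that $F'^2\leq CF$. Set $v_n=-m_n$, $H_n=F(x_n)+v_n^2/2$, $\cF_n=\sigma(\xi_j:j\leq n)$ and $\EE_n=\EE[\,\cdot\mid\cF_n]$. A Taylor expansion gives
\begin{equation}\label{H}
H_{n+1}-H_n=-\frac{\alpha\gamma_{n+1}v_n^2}{\tau_n}-\gamma_{n+1}v_n\xi_{n+1}
+O\bigl(\gamma_{n+1}^2(H_n+\xi_{n+1}^2)\bigr).
\end{equation}
We use the argument of Robbins and Siegmund \cite{RS}. For a suitable $C$, the sequence $(1+H_n)\prod_{j>n}(1+C\gamma_j^2)$ is a nonnegative supermartingale, whose conditional mean decreases by at least $\alpha\gamma_{n+1}v_n^2/\tau_n$ at step $n$. Hence, almost surely,
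\begin{equation}\label{RS}
H_n\to H_\infty<\infty,\qquad\sum_n\frac{\gamma_{n+1}v_n^2}{\tau_n}<\infty,\qquad
\PP\Bigl(\sup_{j\geq n}H_j>K\Bigm|\cF_n\Bigr)\leq\frac{C(1+H_n)}K .
\end{equation}
In particular, the iterates are bounded and $x_{n+1}-x_n\to0$. When $a<1$, we have $\gamma_n\asymp\tau_n^{-b}$ with $b=a/(1-a)$. When $a=1$, $\gamma_n$ decays exponentially in $\tau_n$.

\subsection{Proof of Th.~\ref{th:small}}

Since $a>4/5$, there is $\eps>0$ such that $\gamma_n\leq C\tau_n^{-4-6\eps}$. Let $\mathsf X$ be the piecewise affine function with $\mathsf X(\tau_n)=x_n$. Its right derivative $\mathsf V$ equals $v_{n+1}$ on $[\tau_n,\tau_{n+1})$. Take $k$ large, and define $n_k$ by $\tau_{n_k-1}\leq T_k<\tau_{n_k}$.

For $n\geq3$, the pair $(x_n,v_n)$ has a positive density on $\RR^2$, because given $\cF_{n-2}$ it is the image of $(\xi_{n-1},\xi_n)$ under a diffeomorphism. The pair $(\mathsf X(T_k),\mathsf V(T_k))$ is an invertible linear function of $(x_{n_k},v_{n_k})$. So the event that $\mathsf X$ is parked in $I_k$ at time $T_k$ belongs to $\cF_{n_k}$ and has positive probability. We condition on it. By \eqref{RS}, with probability at least $3/4$, the sequence $(H_n)_{n\geq n_k}$ is bounded by a constant independent of $k$.

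Define
\[
W(t)=\mathsf V(t)-\mathsf V(T_k)+\int_{T_k}^t\Bigl(\frac\alpha s\mathsf V(s)+F'(\mathsf X(s))\Bigr)ds .
\]
When the energy is bounded in this way, comparing the integral with its Riemann sums gives
\[
W(t)-W(s)=-\sum_{s<\tau_n\leq t}\gamma_{n+1}\xi_{n+1}+O\bigl(s^{-4-6\eps}(1+t-s)\bigr).
\]
The sum is Gaussian and independent of $\cF_{n_k}$, with variance $O(s^{-4-6\eps}(1+t-s))$. We apply the Gaussian maximal inequality and a union bound over the integer parts of $s$ and $t$. For large $k$, with probability at least $1/2$,
\begin{equation}\label{W}
|W(t)-W(s)|\leq Cs^{-2-2\eps}\sqrt{1+t-s}\qquad\text{for all }T_k\leq s\leq t\leq2s .
\end{equation}

Set $d(t)=\int_{(T_k,t]}(t-s)e^{-(t-s)}dW(s)$, so that $\dot d+2d+\int_{T_k}^td=W$. Integrating by parts on unit intervals, we deduce from \eqref{W} that $|d|+|\dot d|\leq Ct^{-2-2\eps}$. The function $x=\mathsf X-d$ has a locally Lipschitz derivative, it is parked in $I_k$ at time $T_k$, and
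\[
\ddot x+\frac\alpha t\dot x+F'(x+d)=2\dot d+d-\frac\alpha t\dot d .
\]
Let $N$ be the primitive of the right-hand side that vanishes at infinity. Since $W-\dot d$ is a primitive of $2\dot d+d$, summing \eqref{W} over dyadic intervals gives $|N|\leq Ct^{-3/2-2\eps}$. The constants do not depend on $k$, so $x$ is an $(\eps,1)$-path when $k$ is large. By Th.~\ref{th:stable}, it satisfies \eqref{osc}. As $d\to0$ and $x_{n+1}-x_n\to0$, the limit set of $(x_n)$ is $[-1,1]$.\qed

\subsection{Proof of Th.~\ref{th:large}}

Here $1<b<4$. Fix a critical value $E_\star$ and a number $\rho>0$ such that $E_\star$ is the only critical value in $[E_\star-2\rho,E_\star+2\rho]$. Let $\cW=\{F<E_\star-\rho\}$. We call $n$ an \emph{entry} if $x_{n-1}\notin\cW$ and $x_n\in\cW$.

\begin{proposition}\label{prop:block}
There is $c_1>0$ such that the following holds for all large $n_0$. Let $T=\tau_{n_0}$, and call \emph{block} the set of indices $n$ with $\tau_n\in[T,2T]$. If $n_0$ is an entry, then with probability at least $1/2$ given $\cF_{n_0}$, either $|H_n-E_\star|>\rho/2$ for some $n$ in the block, or $\sum_{\rm block}\gamma_{n+1}v_n^2\geq c_1T$.
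\end{proposition}

We first deduce the theorem. Apply the proposition to successive disjoint blocks, each starting at the first entry after the previous block. By the conditional Borel--Cantelli lemma, if there are infinitely many entries, then its conclusion occurs infinitely often. By \eqref{RS}, this is impossible when $H_\infty=E_\star$. So, almost surely, for every critical value $E_\star$ and every small rational $\rho$, the equality $H_\infty=E_\star$ implies that there are finitely many entries.

The series $\sum\gamma_n\xi_n$ converges and the iterates are bounded, so $|v_n-v_i|\leq C(\tau_n-\tau_i)+o(1)$ for $n\geq i\to\infty$. By \eqref{RS}, there is a sequence of unit time intervals on which $\sum\gamma_{n+1}v_n^2\to0$. On these intervals, $v_n\to0$ uniformly and $x_n$ is asymptotically constant. Summing \eqref{snag} over them shows that $F'(x_n)\to0$ there. Thus $(x_n)$ has a critical limit point $\bar x$, with $F(\bar x)=H_\infty$.

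Since $x_n$ is near $\bar x$ infinitely often and there are finitely many entries, we obtain $\liminf F(x_n)\geq H_\infty$. Hence $v_n\to0$ and $F(x_n)\to H_\infty$. The level sets of $F$ are finite and $x_{n+1}-x_n\to0$, so $x_n\to\bar x$. This proves Th.~\ref{th:large}.\qed

\subsection{Proof of Prop.~\ref{prop:block}}

Probabilities are conditional on $\cF_{n_0}$, and indices lie in the block. Set $g=T^{-b}$, so that $\gamma_n\asymp g$. We fix $\delta>0$, small enough in terms of $b$. Let $\nu$ be the first index with $|H_\nu-E_\star|>\rho/2$, with $\nu=\infty$ if there is none.

\subsubsection{Crossings and visits}

A component of $\{|F-E_\star|\leq\rho\}$ that is adjacent to $\cW$ contains at most one critical point. If $x_\star$ maximizes $F$ on this component, then $(x-x_\star)F'(x)\leq0$ on it. Set $\varsigma_n=-1$ if $x_n$ lies in such a component and $x_n<x_\star$, and $\varsigma_n=1$ otherwise. Define
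\[
\pi_n=\prod_{n_0\leq j<n}\Bigl(1-\frac{\alpha\gamma_{j+1}}{\tau_j}\Bigr)^{-1}\in[1,C],\qquad P_n=\pi_n\varsigma_nv_n,
\]
and, with sums over $i\leq j<n$,
\[
B_{i,n}=-\sum\pi_{j+1}\gamma_{j+1}\varsigma_j\xi_{j+1},\qquad
M_{i,n}=-\sum\gamma_{j+1}v_j\xi_{j+1},\qquad Q_{i,n}=\sum\gamma_{j+1}v_j^2 .
\]
The variables $\varsigma_j\xi_{j+1}$ are i.i.d.\ Gaussian. By the exponential martingale inequality and a union bound over the indices and the dyadic values of $1+Q_{i,n}$, the following bounds hold with probability $1-o(1)$ for all $i\leq n\leq\nu$:
\begin{equation}\label{good}
|\xi_{n+1}|\leq T^{\delta/2},\qquad|B_{i,n}|\leq T^\delta\sqrt{g(\tau_n-\tau_i)},\qquad
|M_{i,n}|\leq T^\delta\sqrt{g(1+Q_{i,n})}.
\end{equation}

Suppose that \eqref{good} holds and $\nu=\infty$. Then $|v_{n+1}-v_n|\leq gT^\delta\leq1/T$. On a run of indices where $|v_n|\geq1/T$, the motion is therefore monotone and has bounded length. Consequently, for some constant $C_0$,
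\begin{equation}\label{window}
\text{each time window of length $D\in[1,T]$ contains an index with }|P_n|\leq C_0/D .
\end{equation}

When $b<3$, we need one more event. Let $D=g^{-1/3}$, and consider three consecutive windows of length $D$. The variance of $B$ over each one is of order $gD=D^{-2}$. With probability bounded below, $B_{i,n}>2C_0/D$ for all $i$ in the first window and $n$ in the third. Disjoint triples are independent. So, with probability $1-o(1)$, every subinterval of $[T,2T]$ of length $T^\delta g^{-1/3}$ contains a triple with this property.

Let $\cG$ be the event that $\nu=\infty$, that \eqref{good} holds and, if $b<3$, that this last property holds. Then $\PP(\{\nu=\infty\}\setminus\cG)=o(1)$.

On $\cG$, the block splits into \emph{crossings}, which are the maximal runs with $x_n\in\cW$, and \emph{visits}, which are the maximal runs with $x_n\notin\cW$. During a crossing, $|v_n|\geq\sqrt\rho$. So a crossing lasts $O(1)$ and, unless it is cut by the end of the block, it traverses a component of $\cW$ and contributes at least some $c_0>0$ to $Q$.

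A visit stays in one of the components above, so $(\varsigma_{j+1}-\varsigma_j)v_{j+1}\geq0$ along it. By \eqref{snag}, for $i\leq n$ in the same visit,
\begin{equation}\label{mono}
P_n-P_i\geq\sum_{i\leq j<n}\gamma_{j+1}|F'(x_j)|+B_{i,n}.
\end{equation}
By \eqref{H}, we also have on $\cG$
\begin{equation}\label{Hsum}
H_n-H_i=-\alpha\sum_{i\leq j<n}\frac{\gamma_{j+1}v_j^2}{\tau_j}+M_{i,n}+O\bigl(T^\delta g(\tau_n-\tau_i)\bigr).
\end{equation}
An index $n$ is \emph{$h$-slow} if $v_n^2\leq h$ and $|F'(x_n)|\leq h$. A visit is $h$-slow if it contains such an index.

\begin{lemma}\label{lem:visit}
For large $T$, the following holds on $\cG$.
\begin{enumerate}[i)]
\item If $T^{2\delta}g^{2/3}\leq h\leq1$, a run of indices within a visit, none of which is $h$-slow, lasts at most $Ch^{-1/2}$.
\item Every visit lasts at most $D_\star=\min(T,T^\delta g^{-1/3})$.
\item Over a visit and the preceding crossing, $H_n$ varies by at most $h_1=T^{3\delta}(1/T+\sqrt g)$.
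\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $D=2(C_0+1)h^{-1/2}$, and suppose that the run contains three consecutive windows of length $D$. By \eqref{window}, pick $i$ in the first and $n$ in the third with $|P_i|,|P_n|\leq\sqrt h/2$. By \eqref{good}, the increments of $B$ on these windows are at most $\sqrt h/2$ in absolute value. Then \eqref{mono} gives $|P_j|\leq\sqrt h$ for $i\leq j\leq n$. These indices are not $h$-slow, so $|F'(x_j)|>h$. Using \eqref{mono} again, we get $\sqrt h\geq hD-\sqrt h/2$, which is false.

ii) There is nothing to prove if $b\geq3$. If $b<3$, a longer visit would contain one of the triples in the definition of $\cG$. This contradicts \eqref{window} and \eqref{mono}.

iii) Let $\omega=T^\delta\sqrt{gD_\star}+C/T$. By \eqref{mono}, $P_n\geq P_i-\omega$ for $i\leq n$ in the visit. Cut the visit at the first index with $P_n\geq-\omega$ and at the first index with $P_n\geq2\omega$. On the first and last parts, $|P_n|\geq\omega$, so the motion is monotone. On the middle part, $|P_n|\leq2\omega$. The length travelled is thus $O(1+\omega D_\star)=O(T^{5\delta/2})$, and the same bound holds for $Q$. We conclude with \eqref{good} and \eqref{Hsum}.
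\end{proof}

\subsubsection{Counting the slow visits}

\begin{lemma}\label{lem:count}
Let $E\in\RR$ and $h_1\leq h\leq1$. Let $Z$ be the number of visits that contain an index with $|H_n-E|\leq2h$. Then $\EE[Z\mathbf 1_\cG]\leq CTh$.
\end{lemma}

\begin{proof}
Put $r=3h$, so that $r\geq\sqrt g$. By Lem.~\ref{lem:visit}-iii), each such visit is preceded by a crossing on which $|H_n-E|\leq r$. It is therefore enough to prove that
\begin{equation}\label{occ}
\EE\sum_{n<\nu}\gamma_{n+1}v_n^2\,\mathbf 1_{|H_n-E|\leq r}\leq CTr .
\end{equation}
Let $\vartheta=r+C_1gT$, with $C_1$ large. Take $\phi$ such that
\[
\phi'(H)=\frac{e^{(H-E)/\vartheta}}{1+e^{2(H-E)/r}},\qquad\text{so that}\qquad
\frac{\phi''(H)}{\phi'(H)}=\frac1\vartheta-\frac{2/r}{1+e^{-2(H-E)/r}}\,.
\]
Then $0<\phi'\leq1$, $\int\phi'\leq2\vartheta$ and $|\phi'''|\leq C/r^2$. For $n<\nu$, by \eqref{H}, the increment $H_{n+1}-H_n$ has conditional mean $-\alpha\gamma_{n+1}v_n^2/\tau_n+O(g^2)$. Its second moment is $\gamma_{n+1}^2v_n^2(\sigma^2+o(1))+O(g^3)$, and its third absolute moment is $O(g^3)$. When $C_1$ is large, half of the friction term absorbs the contribution of $1/\vartheta$. Since $g^3/r^2\leq g^2$, Taylor's formula gives
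\[
\EE_n\phi(H_{n+1})-\phi(H_n)\leq-c\Bigl(\frac1T+\frac gr\Bigr)\gamma_{n+1}v_n^2\,\mathbf 1_{|H_n-E|\leq r}+Cg^2 .
\]
Sum over the indices $n<\nu$, of which there are $O(T/g)$. The left-hand side of \eqref{occ} is at most $C(r+gT)/(1/T+g/r)=CTr$.
\end{proof}

We now recall Yomdin's argument \cite{Yom}. Fix an integer $j\geq1/\delta$ and let $h\in(0,1]$. Cover $\{F\leq E_\star+\rho\}$ by $O(h^{-1/j})$ intervals of length at most $1/3$, on each of which $F'$ is within $h$ of a Taylor polynomial $p$ of degree less than $j$. In each interval, $\{|p|\leq2h\}$ has at most $j$ components, and $F$ varies by at most $h$ on each of them. So there is a deterministic set $\Sigma(h)$ of at most $Ch^{-\delta}$ numbers such that $H_n$ is within $2h$ of $\Sigma(h)$ at every $h$-slow index $n<\nu$. By Lem.~\ref{lem:count},
\begin{equation}\label{count}
\EE\bigl[\#\{h\text{-slow visits}\}\,\mathbf 1_\cG\bigr]\leq CTh^{1-\delta},\qquad h_1\leq h\leq1 .
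\end{equation}

When $b\geq3$, Lem.~\ref{lem:visit}-ii) allows a single visit to fill the block. The next lemma excludes this, and it is where the condition $b<4$ is used.

\begin{lemma}\label{lem:miss}
Assume that $3\leq b<4$. Set $\kappa=1-b/4$ and $h_0=T^{-\kappa}\sqrt g=T^{\kappa-2}$. The probability that $\cG$ holds and some visit is $h_0$-slow tends to zero.
\end{lemma}

\begin{proof}
Work on $\cG$. Consider a visit with first index $i$ and first $h_0$-slow index $n$. Choose $E\in\Sigma(h_0)$ with $|H_n-E|\leq2h_0$. We show that the noise collected between $i$ and $n$ must be very close to a value that is known at index $i$.

By Lem.~\ref{lem:visit}-i), $\tau_n-\tau_i\leq Ch_0^{-1/2}$. Since $T^\delta\sqrt{gT}=o(\sqrt{h_0})$, inequality \eqref{mono} shows that $P$ is non-decreasing along the visit, up to an error $\sqrt{h_0}$. Let $l$ be the first index of the visit with $P_l\geq-C\sqrt{h_0}$, where $C\geq\sup_j\pi_j$. Then $i<l\leq n$, and $|v_j|=O(\sqrt{h_0})$ for $l\leq j\leq n$. Before $l$, the iterates move monotonically towards $x_\star$, and $|v_{j'}|\leq C|v_j|$ whenever $i\leq j<l$ and $j\leq j'\leq n$. It follows that the length travelled between $i$ and $n$ is $O(1)$, and that $|v_j|(\tau_j-\tau_i)=O(1)$. Hence
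\begin{equation}\label{moments}
\sum_{i\leq j<n}\gamma_{j+1}v_j^2(\tau_j-\tau_i)=O(1),\qquad
Q_{l,n}=O(\sqrt{h_0}),\qquad Q_{j,n}=O(|v_j|)\quad(i\leq j<l).
\end{equation}

By \eqref{good} and \eqref{Hsum}, $H_j-E=O(|v_j|/T+T^\delta\sqrt g)$ for $i\leq j<l$. Set $u=\sqrt{2(E-F)_+}$. Since $1/T\leq g^{1/4}$, we get $|v_j|=u(x_j)+O(T^\delta g^{1/4})$ for these indices. The function $u$ is monotone between $x_i$ and $x_\star$, and it is $O(T^\delta g^{1/4})$ beyond $x_{l-1}$. Comparing a Riemann sum with its integral, we obtain
\[
Q_{i,n}=A+O(T^\delta g^{1/4}),\qquad\text{where }A=\Bigl|\int_{x_i}^{x_\star}u\Bigr| .
\]
By the first estimate in \eqref{moments}, we may freeze $\tau_j$ at $\tau_i$ in \eqref{Hsum}, and freeze one factor $\gamma_{j+1}$ at $\gamma_i$ in the variance of $M$. Since $g^{1/4}/T=T^{-\kappa}\sqrt g$, this gives
\begin{equation}\label{hit}
M_{i,n}=E-H_i+\frac{\alpha A}{\tau_i}+O(T^{\delta-\kappa}\sqrt g),\qquad
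\sum_{i\leq j<n}\gamma_{j+1}^2v_j^2=\gamma_i\bigl(A+O(T^{\delta-3/4})\bigr).
\end{equation}

For a fixed $E$, call $i<\nu$ a \emph{candidate} if $x_{i-1}\in\cW$, $x_i\notin\cW$ and $|H_i-E|\leq2h_1$. The index $i$ above is a candidate, by Lem.~\ref{lem:visit}-iii). The successive candidates are stopping times. At a candidate, $A$ is $\cF_i$-measurable and at least some $c>0$, because $E-F(x_i)\geq\rho/4$.

The increments of $M$ are conditionally Gaussian. Joining them by Brownian bridges, we can write $M_{i,n}/(\sigma\sqrt{\gamma_i})$ as a standard Brownian motion, independent of $\cF_i$, evaluated at the time $\gamma_i^{-1}\sum_{i\leq j<n}\gamma_{j+1}^2v_j^2$. If \eqref{hit} holds for some $n$, there are two possibilities. Either this motion oscillates by more than $T^{-\kappa}$ within a time $O(T^{\delta-3/4})$ of $A$, or its value at time $A$ lies in an $\cF_i$-measurable interval of length $O(T^{\delta-\kappa})$. Since $\kappa\leq1/4$, the total probability of these events is $O(T^{\delta-\kappa})$.

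The set $\Sigma(h_0)$ has $O(T^{2\delta})$ elements. By Lem.~\ref{lem:count}, the expected total number of candidates on $\cG$ is $O(T^{5\delta})$. Outside an event of probability $O(T^{-\delta})$, each $E$ thus has at most $T^{6\delta}$ candidates. A union bound over $E$ and its first $T^{6\delta}$ candidates bounds the probability in the statement by $O(T^{-\delta}+T^{9\delta-\kappa})=o(1)$.
\end{proof}

\subsubsection{End of the proof}

Let $h_2$ be a small constant. A visit that is $2h$-slow but not $h$-slow lasts at most $Ch^{-1/2}$. We sum \eqref{count} over $h=2^jh_1\leq h_2$. On $\cG$, the visits that are $h_2$-slow but not $h_1$-slow have an expected total duration of at most $CTh_2^{1/2-\delta}$.

By \eqref{count}, the expected number of $h_1$-slow visits on $\cG$ is $O(T^{4\delta}(1+T\sqrt g))$. If $b<3$, Lem.~\ref{lem:visit}-ii) bounds their expected total duration by
\[
CT^{5\delta}\bigl(T^{b/3}+T^{1-b/6}\bigr)=o(T).
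\]
If $3\leq b<4$, we discard the event of Lem.~\ref{lem:miss}. Every visit then lasts at most $Ch_0^{-1/2}$, and the expected total duration is $O(T^{4\delta+1-\kappa/2})=o(T)$.

By Markov's inequality, we can fix $h_2$ so that, for large $T$, the following holds with probability at least $1/2$: either $\nu<\infty$, or $\cG$ holds and the $h_2$-slow visits last at most $T/2$ in total. In the second case, the rest of the block consists of crossings and visits that each last at most $Ch_2^{-1/2}$. There are then at least $cT\sqrt{h_2}$ complete crossings, and each one contributes at least $c_0$ to $\sum\gamma_{n+1}v_n^2$. This proves Prop.~\ref{prop:block}.\qed

\end{document}
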